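\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\code}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\bf Arbitrary staircases of the moment-SOS hierarchy for linear optimization on a box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the sequences that occur as exactness thresholds of the moment-SOS hierarchy along a pencil of polynomial optimization problems with rational data: apart from monotonicity, the only restriction is a bound on their computational complexity. We also show that an unbounded order of finite convergence grows at least like a positive power of $\log\log(1/\eps)$ as the parameter $\eps$ tends to zero, and that every positive rational power occurs.
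\end{abstract}

\section{Introduction}

The moment-SOS (sum of squares) hierarchy \cite{l01} bounds the value of a polynomial optimization problem (POP) from below by semidefinite programs (SDPs) indexed by a relaxation order $d$. Under an Archimedean assumption, some relaxation is exact if the classical optimality conditions hold at all minimizers \cite{n14}. The first exact order, however, cannot be bounded in terms of degrees and dimension, see \cite{s05}.

Henrion, Le Franc and Magron \cite{hlm} quantified this on the problem of minimizing $x$ subject to $1-x^2\geq0$ and $x+(1-\eps)x^2\geq0$. For $\eps>0$ and $d\geq2$, their relaxation of order $d$ is exact if and only if $\eps$ is at least a threshold $\eps_d$. The thresholds form a \emph{staircase}, which they show to decay exponentially. The first exact order $d(\eps)$ therefore grows like $\log(1/\eps)$.

Related bounds have progressed since then. Stengle's example \cite{st96} is solved exactly in \cite{h25}. For a fixed nonnegative $f$, the sharp worst-case order $\eps^{-1/2}\log^2(1/\eps)$ of a certificate for $f+\eps$ is announced in \cite{b26}. Huang \cite{h26} bounds the first exact order explicitly under the classical optimality conditions. Baldi and Ko\v{c}vara \cite{bk26} study further one-parameter families numerically and conjecture power laws, with exponents $1/4$, $1/3$ and $1/2$ in a condition number. These works give upper bounds or treat particular families. Here we ask:
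\begin{center}
\emph{Which staircases are possible? Can $d(\eps)$ diverge more slowly than $\log(1/\eps)$?}
\end{center}

Both questions can be answered with quadratic POPs in $x=(t,y,w)\in\R^k\times\R^r\times\R$ of the form
\begin{equation}\label{pop}
\begin{array}{rll}
\min_x & b(\eps)^Tt\\
\mathrm{s.t.} & 1-x_l^2\geq0, & l=1,\dots,k+r+1,\\
& (2-w)\,t_i\geq0, & i=1,\dots,k,\\
& A_j(y)^Tt\geq0, & j=1,\dots,m,
\end{array}
\end{equation}
where $b$ and the $A_j$ are affine maps with rational coefficients, and the feasible set is the box $[0,1]^k\times[-1,1]^{r+1}$. We obtain the following results.
\begin{itemize}
\item Up to finitely many terms, the staircases of pencils (Section~\ref{sec:def}) are precisely the nonincreasing sequences of values of SDPs that can be written down in polynomial time and have a solution of at most exponential size. Each of them is realized exactly by a single pencil \eqref{pop} (Theorem~\ref{th:main}).
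\item In particular, $d(\eps)$ can be asymptotic to any positive rational power of $1/\eps$, $\log_2(1/\eps)$ or $\log_2\log_2(1/\eps)$. It can also be exponential in $1/\eps$, or finite exactly when $\eps>\pi/4$ (Corollary~\ref{cor}).
\item No family with rational data has an order diverging more slowly than every power of $\log\log(1/\eps)$. This is sharp even under the classical optimality conditions (Theorem~\ref{th:floor}).
\end{itemize}
We are not aware of an earlier family whose order diverges sublogarithmically.

\section{POP design}

After fixing the terminology, we show how to write certain linear systems with polynomial unknowns as exactness conditions for \eqref{pop}, keeping track of degrees.

\subsection{Families, pencils and staircases}\label{sec:def}

Let $\Sigma[x]_{2d}$ be the cone of SOS polynomials of degree at most $2d$. For a finite set $S$ of nonzero polynomials, let $K(S)$ be the set where all of them are nonnegative. Let $\cM(S)_{2d}$ be the cone of sums $\sigma_0+\sum_{g\in S}\sigma_gg$ with SOS multipliers and all terms of degree at most $2d$. The relaxation of order $d$ of $v^*=\min_{K(S)}f$ has value $\sup\{v:f-v\in\cM(S)_{2d}\}$, and it is \emph{exact} if this value is $v^*$. When $K(S)$ has nonempty interior, the moment relaxation has the same value and $\cM(S)_{2d}$ is closed \cite[Lemma~4.1.4 and Chapter~10]{m08}. Exactness then means that $f-v^*\in\cM(S)_{2d}$.

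A \emph{family} consists of an objective $f_\eps$ and constraints $S_\eps$ in $\Q[\eps,x]$ such that $K(S_\eps)$ is nonempty and compact for $\eps\in(0,1]$. We write $d(\eps)\in\N\cup\{\infty\}$ for its first exact order. A family is a \emph{pencil} if
\begin{itemize}
\item $S$ does not depend on $\eps$ and $K(S)$ has nonempty interior;
\item $f_\eps$ is affine in $\eps$, its minimum is zero for all $\eps\in[0,1]$, and $d(1)<\infty$.
\end{itemize}
Pencils always have a staircase. Indeed, for $d\geq d(1)$ the set of $\eps\in[0,1]$ with $f_\eps\in\cM(S)_{2d}$ is closed, convex and contains $1$, so it is an interval $[\eps_d,1]$. We put $\eps_d:=1$ for $d<d(1)$.

\subsection{Box and bilinear constraints}

Let $A(y)$ be the matrix with columns $A_j(y)$. We call $(A,b)$ \emph{admissible} if all entries of $A(y)$ and $b(\eps)$ are rational affine functions that are at least $1$ for $y\in[-1,1]^r$ and $\eps\in[0,1]$. The last group of constraints in \eqref{pop} is then redundant, the feasible set is the box, and the minimum is zero.

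\begin{lemma}\label{le:pop}
Let $(A,b)$ be admissible and $d\geq1$. The relaxation of order $d$ of \eqref{pop} is exact if and only if $A(y)\sigma(y)=b(\eps)$ for some $\sigma\in(\Sigma[y]_{2d-2})^m$.
\end{lemma}

\begin{proof}
Such a $\sigma$ gives the certificate $b^Tt=\sum_j\sigma_jA_j^Tt$. For the converse we adapt the evaluation at the origin used in \cite[Section~3.1]{hlm}. Consider a certificate of order $d$,
\[
b^Tt=\tau_0+\sum_l\tau_l(1-x_l^2)+\sum_i\rho_i(2-w)t_i+\sum_j\sigma_jA_j^Tt .
\]
Since $A_j^Tt$ is not constant, $\deg\sigma_j\leq2d-2$. Setting $t=0$ shows that $\tau_0$ and all $\tau_l$ vanish on $\{0\}\times(-1,1)^{r+1}$, hence on the subspace $t=0$. Being SOS, they have zero gradient there. Differentiating in $t$ at $t=0$ and then setting $w=2$ gives $b=\sum_j\sigma_j(0,y,2)A_j(y)$.
\end{proof}

\subsection{Separated variables}

A \emph{separated system} in $y=(y_1,\dots,y_r)$ is a finite list of identities
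\[
\sum_j a_{ij}(y)\,u_j=c_i+\eps c_i',\qquad a_{ij}\in\Q[y],\quad\deg a_{ij}\leq1,\quad c_i,c_i'\in\Q .
\]
Each unknown $u_j$ is a real polynomial in a prescribed set of variables $\{y_l:l\in I_j\}$, and some unknowns may be required to be SOS. The \emph{degree} of a solution is the largest degree of the $u_j$, and its \emph{height} is the largest absolute value of their coefficients.

\begin{proposition}\label{pr:sep}
For every separated system and every $C>0$ there is an admissible pair $(A,b)$ with the following properties for all $\eps\in[0,1]$ and $d\geq1$.
\begin{itemize}
\item[(i)] If the system has a solution of degree at most $2d-2$ and height at most $C$, then the relaxation of order $d$ of \eqref{pop} is exact.
\item[(ii)] If this relaxation is exact, then the system has a solution of degree at most $2d-1$.
\end{itemize}
\end{proposition}

\begin{proof}
For $I\subset\{1,\dots,r\}$, let $\cC_I$ be the cone of polynomials
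\begin{equation}\label{cone}
\tau_0+\sum_{l\in I}\big(\tau_l^+(2+y_l)+\tau_l^-(2-y_l)\big),\qquad \tau_0,\tau_l^\pm\in\Sigma[y]_{2d-2},
\end{equation}
where the multipliers may involve all the variables. Put $\xi=y/2$. If $\alpha$ is supported in $I$ and $|\alpha|\leq2d-2$, then $1\pm\xi^\alpha\in\cC_I$. To see this, write $\alpha=\beta+\gamma$ with $|\beta|,|\gamma|\leq d-1$ and use
\begin{equation}\label{ident}
\begin{aligned}
2(1\pm\xi^\alpha)&=(\xi^\beta\pm\xi^\gamma)^2+(1-\xi^{2\beta})+(1-\xi^{2\gamma}),\\
2(1-\xi_l^2)&=(1-\xi_l)^2(1+\xi_l)+(1+\xi_l)^2(1-\xi_l),
\end{aligned}
\end{equation}
noting that $1-\xi^{2\beta}$ and $1-\xi^{2\gamma}$ are telescoping sums of terms $\xi^{2\delta}(1-\xi_l^2)$ with $l\in I$ and $|\delta|\leq d-2$.

Replace $y$ by $y/4$ in the system and fix an integer $R\geq2^rC$. A component $\sum_\alpha u_{j\alpha}y^\alpha$ of a solution as in (i) becomes $u_j=\sum_\alpha u_{j\alpha}2^{-|\alpha|}\xi^\alpha$. Since $\sum_\alpha|u_{j\alpha}|2^{-|\alpha|}\leq R$, we have $R\pm u_j\in\cC_{I_j}$.

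We now change unknowns. If $u_j$ is not required to be SOS, substitute $u_j=(P_j-Q_j)/2$ with $P_j,Q_j\in\cC_{I_j}$. Otherwise substitute $u_j=P_j$ with $P_j\in\Sigma[y]_{2d-2}$, and introduce $Q_j\in\cC_{I_j}$. In both cases add the equation
\begin{equation}\label{bound}
P_j+Q_j=2R .
\end{equation}
Expanding by \eqref{cone} gives a system $A(y)\sigma=b(\eps)$ with unknowns in $\Sigma[y]_{2d-2}$, where $A$ and $b$ are affine and do not depend on $d$. In the sum of all equations \eqref{bound}, each unknown has coefficient $1$ or $2\pm y_l$. Append this sum to the system and add a large multiple of it to every other equation. This makes $(A,b)$ admissible without changing the solutions.

Assertion (i) follows from $R\pm u_j\in\cC_{I_j}$ and Lemma~\ref{le:pop}. For (ii), the lemma provides $P_j,Q_j$ of degree at most $2d-1$. They are nonnegative on the cylinder $\{y:|y_l|\leq2\text{ for }l\in I_j\}$, hence bounded there by \eqref{bound}. So they do not depend on $y_l$ for $l\notin I_j$, and they yield a solution of the separated system.
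\end{proof}

\subsection{A first sublogarithmic example}

Linear identities between unknowns in different variables can express functional equations, an idea familiar from counterexamples in Artin approximation \cite{b77}. Take unknowns $u,h,u_0\in\R[y_1]$, $\tilde u\in\R[y_2]$, $u_1,u_2\in\R[y_1,y_2]$ and SOS unknowns $s_i^\pm\in\R[y_1]$, subject to
\begin{gather*}
u-y_1u_0=1,\qquad \tilde u-u=(y_2-y_1)u_1,\qquad u_1-u+h=(y_2-y_1)u_2,\\
\pm h+s_0^\pm+(1+y_1)s_1^\pm+(1-y_1)s_2^\pm=\eps .
\end{gather*}
The second identity makes $u_1$ the divided difference of $u$. Hence $u(0)=1$, $u-u'=h$, and $|h|\leq\eps$ on $[-1,1]$. In a solution of degree $N$, expansion in Chebyshev polynomials bounds the coefficients of $h$ by $2^{O(N)}\eps$. Since $u=h+h'+h''+\cdots$, we get $1\leq N!\,2^{O(N)}\eps$.

Conversely, let $N$ be even and $1/N!\leq\eps\leq1$. The Taylor polynomial $u$ of degree $N$ of the exponential has $h=y_1^N/N!$, and by \eqref{ident} it extends to a solution of degree $N$ and bounded height. Proposition~\ref{pr:sep} thus gives a pencil with
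\[
\log(1/\eps_d)\sim2d\log d,\qquad d(\eps)\sim\frac{\log(1/\eps)}{2\log\log(1/\eps)} .
\]

\section{Analysis}

We call a sequence $(e_n)_{n\geq1}$ in $[0,1]$ \emph{SDP-computable} if some Turing machine, given $n$, prints in time polynomial in $n$ a program
\[
\min\{\operatorname{tr}(C_0X):X\succeq0,\ \operatorname{tr}(C_iX)=c_i\ (i=1,2,\dots)\}
\]
with rational data, whose value is $e_n$ and is attained at a matrix with entries of absolute value at most $2^{\mathrm{poly}(n)}$.

\begin{theorem}\label{th:main}
The staircase of every pencil is nonincreasing and SDP-computable. Conversely, for every nonincreasing SDP-computable sequence $(e_d)$ there is an admissible pair $(A,b)$ such that \eqref{pop} is a pencil with $\eps_d=e_d$ for all sufficiently large $d$.
\end{theorem}

Section~\ref{sec:tools} provides three lemmas for the converse, and Section~\ref{sec:proof} proves the theorem. Section~\ref{sec:floor} treats the slowest growth of $d(\eps)$ in general families.

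\subsection{Gram matrices and counter machines}\label{sec:tools}

Let $\|F\|$ be the sum of the absolute values of the coefficients of $F$. We use the following \emph{division rule}. Suppose that $F$ vanishes when $y_1,\dots,y_p$ are replaced by $z_1,\dots,z_p$, where each $z_l$ is $1$ or a variable other than $y_1,\dots,y_p$. Then $F=\sum_l(y_l-z_l)u_l$, where the $u_l$ have degree at most $\deg F$ and height at most $\|F\|$. This follows by substituting one variable at a time in each monomial, since the quotients have coefficients $0$ and $1$.

The first lemma makes a positive semidefinite matrix of unbounded size available as a single unknown.

\begin{lemma}\label{le:gram}
Let $y,y'$ be two tuples of variables of equal length. There is a separated system such that $G=\sum G_{\alpha\beta}\,y^\alpha y'^\beta$ extends to a solution if and only if the matrix $(G_{\alpha\beta})$ is symmetric positive semidefinite. In that case it extends to a solution of degree at most $\deg G+2$ and height at most $4\|G\|$.
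\end{lemma}

\begin{proof}
With one more variable $a$, take unknowns $P\in\R[y]$, $P'\in\R[y']$, $G,u_l\in\R[y,y']$ and $H,s\in\R[a,y,y']$, with $s$ SOS, subject to
\[
H=2G+aP',\qquad s=P+aH,\qquad P-2G+P'=\sum_l(y_l-y_l')u_l .
\]
In a solution $s$ has degree at most two in $a$, so $s=\sum_\nu(q_\nu+aq_\nu')^2$ with $q_\nu,q'_\nu\in\R[y,y']$. From $\sum q_\nu^2=P$ we get $q_\nu\in\R[y]$, and likewise $q_\nu'\in\R[y']$. The last identity at $y'=y$ reads $\sum(q_\nu(y)-q_\nu'(y))^2=0$. Hence $G=\sum q_\nu(y)q_\nu(y')$, whose coefficient matrix is positive semidefinite.

Conversely, a positive semidefinite matrix gives a $G$ of this form. Take $P=G(y,y)$, $P'=G(y',y')$, $s=\sum(q_\nu(y)+aq_\nu(y'))^2$, and apply the division rule.
\end{proof}

The second lemma moves coefficients from one monomial to another. A \emph{counter machine} has finitely many counters with values in $\N$ and finitely many states, among them a start state and a halt state. Every state $q$ other than the halt state carries one instruction, of one of two kinds:
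\begin{itemize}
\item increment counter $l$ and go to $q'$;
\item if counter $l$ is zero go to $q'$, otherwise decrement it and go to $q''$.
\end{itemize}
The machine computes $\phi:\N^p\to\N^{p'}$ if, started with counters $(\alpha,0,\dots,0)$, it halts with counters $(\phi(\alpha),0,\dots,0)$. Its \emph{load} on $\alpha$ is the largest sum of the counters during this run. For $u=\sum u_\alpha y^\alpha$ put $\phi_*u:=\sum u_\alpha y^{\phi(\alpha)}$.

\begin{lemma}\label{le:machine}
Let a counter machine compute $\phi$. There is a separated system such that a pair $u\in\R[y_1,\dots,y_p]$, $\hat u\in\R[y_1,\dots,y_{p'}]$ extends to a solution if and only if $\hat u=\phi_*u$. In that case it extends to a solution of height at most $\|u\|$, whose degree is at most the largest load on an exponent of $u$.
\end{lemma}

\begin{proof}
We encode configurations by monomials, as in \cite{mm82}, and use separation of variables for the zero tests. Take one variable $y_l$ per counter and one basis vector $[q]$ per state, so that $y^\alpha[q]$ represents a configuration. The system is the vector identity
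\begin{multline*}
u\,[\mathrm{start}]-\hat u\,[\mathrm{halt}]=\sum_{q\text{ increments}}u_q\big([q]-y_l[q']\big)\\
+\sum_{q\text{ tests}}\Big(u_q^0\big([q]-[q']\big)+u_q\big(y_l[q]-[q'']\big)\Big),
\end{multline*}
where $l,q',q''$ depend on $q$, and $u_q^0$ does not involve $y_l$. Its right-hand side is a general linear combination of differences between a configuration and its successor.

Let $\Phi$ be the linear map that sends a configuration to $y^\beta$ if the run from it halts with counters $\beta$, and to $0$ if it never halts. Then $\Phi$ annihilates the right-hand side, so $\hat u=\phi_*u$ in any solution.

Conversely, add up the differences along the run from each exponent $\alpha$ of $u$, with weight $u_\alpha$. This gives a solution of the stated degree. Each coefficient of an auxiliary unknown corresponds to one configuration, which a halting run visits at most once. So the height is at most $\|u\|$.
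\end{proof}

We need the classical simulation of Turing machines by counter machines \cite{fmr68} in the following form.
\begin{itemize}
\item[$(*)$] If $\phi$ is computable in space $O(\log(2+|\alpha|))$ and $|\phi(\alpha)|=O(1+|\alpha|)$, then a counter machine computes $\phi$ with load $O(1+|\alpha|)$.
\end{itemize}
To obtain the linear load, put $\ell=\lceil\log_2(2+|\alpha|)\rceil$ and cut the binary tape into a fixed number of blocks of $\ell$ cells. Store each block in a counter as a number below $2^\ell$. The current block is kept in the state, and the head position within it in another counter. A bit is read or changed by repeated halving and doubling, with a fixed number of spare counters of size $O(2^\ell)$. Input and output are converted in the same way.

The third lemma puts a sequence of SDPs in a form that such machines can handle. It combines standard reductions.

\begin{lemma}\label{le:normal}
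Let $(e_n)$ be SDP-computable. Some Turing machine with work space $O(\log n)$ prints, given $n\geq2$, a list of linear forms $E_0,E_1,E_2,\dots$ in the entries of a symmetric matrix $X$. The length of the list and the size of $X$ are $n^{O(1)}$, and the following hold.
\begin{itemize}
\item[(a)] Each form is a sum of terms $\pm X_{ij}$, and each $X_{ij}$ occurs in at most three terms of the whole list.
\item[(b)] If $X\succeq0$ and $E_h(X)=0$ for all $h\geq2$, then $E_0(X)\geq0$ and $E_1(X)\geq e_nE_0(X)$.
\item[(c)] Some $X$ as in (b) has $E_0(X)=1$, $E_1(X)=e_n$ and $\sum_{i,j}|X_{ij}|\leq5$.
\end{itemize}
\end{lemma}

\begin{proof}
Rescale the matrix of the given SDP, add a diagonal entry $\mu$ equal to the objective and a homogenizing diagonal entry $\lambda$, and clear denominators. Then $e_n$ is the minimum of $\mu$ over the matrices $Y\succeq0$ with $\lambda=1$ that satisfy a list of equations of the form
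\begin{equation}\label{bits}
\sum_{i,j}\sum_{l<L}2^l(\gamma^+_{ijl}-\gamma^-_{ijl})Y_{ij}=0,\qquad\gamma^\pm_{ijl}\in\{0,1\},
\end{equation}
and the minimum is attained with all $|Y_{ij}|\leq1$. After padding with zeros, the size of $Y$, the number of equations and $L$ are fixed powers of $n$. The bits $\gamma^\pm_{ijl}$ then occupy known positions in the output of a polynomial-time machine. By the tableau construction \cite{l75}, they are the values of designated gates in a Boolean circuit with constant inputs, which can be printed in space $O(\log n)$.

As in \cite{dlr79}, give each gate a scalar variable $\gamma$. Impose $\gamma=0$ or $\gamma=\lambda$ for an input, $\gamma=\lambda-\gamma'$ for a negation, and
\[
0\leq\gamma\leq\gamma',\qquad\gamma'+\gamma''-\lambda\leq\gamma\leq\gamma''
\]
for a conjunction. When $\lambda=1$, these constraints force the correct truth values. Replace each product $\gamma Y_{ij}$ in \eqref{bits} by a scalar variable $\pi$ subject to the McCormick inequalities
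\[
|\pi|\leq\gamma,\qquad|\pi-Y_{ij}|\leq\lambda-\gamma .
\]
When $\lambda=1$, they are equivalent to $\pi=\gamma Y_{ij}$ and $|Y_{ij}|\leq1$. Remove the factors $2^l$ by Horner's scheme, with one new variable per step, writing $2z$ as $z+z$. The new program is homogeneous, has coefficients $\pm1$, has value $e_n$ when $\lambda=1$, and can be printed in space $O(\log n)$.

Turn inequalities into equations with nonnegative slack variables. Replace the occurrences of each variable $z$, including the entries of $Y$, by distinct copies tied by $z=z_1$, $z_1=z_2$, and so on. Now $z$ occurs once and each copy at most three times. Write each free scalar as a difference of two nonnegative ones, and place all nonnegative scalars on the diagonal of a matrix $X\succeq0$ that has $Y$ as a principal block. These replacements take logarithmic space. For a fixed power $L'$ of $n$, some optimal solution with $\lambda=1$ has $\sum|X_{ij}|\leq2^{L'}$.

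Finally, put $\lambda_0=\lambda$, $\mu_0=\mu$, and add diagonal entries subject to $\lambda_l=\lambda_{l-1}+\lambda_{l-1}$ and $\mu_l=\mu_{l-1}+\mu_{l-1}$ for $1\leq l\leq L'$. Let $E_0=\lambda_{L'}$, $E_1=\mu_{L'}$, and let $E_h=0$, $h\geq2$, be all the equations. Then (a) holds. Property (b) follows from homogeneity if $\lambda>0$, and from $\mu\geq0$ if $\lambda=0$. For (c), multiply the above optimal solution by $2^{-L'}$. Each of the two new chains adds less than $2$ to the sum of the entries.
\end{proof}

\subsection{Prescribed thresholds}\label{sec:proof}

We now place all the SDPs in one separated system, in such a way that using the $n$th of them costs degree exactly $n$.

\begin{proposition}\label{pr:univ}
For every nonincreasing SDP-computable sequence $(e_n)$ there is a separated system with the following properties for all large $N$ and all $\eps\in[0,1]$. If it has a solution of degree at most $N$, then $\eps\geq e_N$. If $\eps\geq e_N$, then it has a solution of degree at most $N$ and height at most $20$.
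\end{proposition}

\begin{proof}
\emph{Codes.} For $n\geq4$ put $B=\lfloor\sqrt n\rfloor$, so that $n\leq B^3$. Fix an integer $c\geq2$ such that, for all $n\geq4$, the matrix size and the number of forms in Lemma~\ref{le:normal} are at most $B^c$. Pad both to $B^c$ and number them from $0$. For $0\leq i<B^c$ with base-$B$ digits $i_1,\dots,i_c$, least significant first, define
\[
\code{n,i}:=(B,\,n-B^2,\,i_1,\dots,i_c)\in\N^{c+2}.
\]
This code is injective, and $|\code{n,i}|\leq(c+3)B$.

\emph{Machines.} For $\nu=1,2,3$ and each sign, define $\phi_\nu^\pm:\N^{2c+4}\to\N^{c+2}$ as follows. If the $\nu$th term containing $X_{ij}$ in the $n$th list has sign $\pm$ and belongs to $E_h$, then
\[
\phi^\pm_\nu(\code{n,i},\code{n,j})=\code{n,h}.
\]
On all other arguments the value is the fourth unit vector. To compute these maps, decode the argument and run the machine of Lemma~\ref{le:normal} without storing its output, counting forms and terms. This takes logarithmic space, so by $(*)$ they are computed by counter machines with linear load.

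We also use $\psi(B,j)=(0,B^2+j)$, computed with counters $z_1,z_2,z_3$ by repeating the following steps while $z_1>0$:
\begin{enumerate}
\item decrement $z_1$ and increment $z_2$;
\item while $z_1>0$, decrement $z_1$, increment $z_3$, and increment $z_2$ twice;
\item while $z_3>0$, decrement $z_3$ and increment $z_1$.
\end{enumerate}
A pass that starts with $z_1=i$ adds $2i-1$ to $z_2$ and ends with $z_1=i-1$. Every decrement is immediately followed by an increment, so the load is the final sum $B^2+j$.

\emph{The system.} Take an unknown $G(y,y')$, with $y,y'$ of length $c+2$, subject to Lemma~\ref{le:gram}. Take unknowns $\lambda,\mu,u,u',u''\in\R[y_1,y_2]$, a constant unknown $\kappa$ and a constant SOS unknown $\theta$. By Lemma~\ref{le:machine} we may also use $(\phi_\nu^\pm)_*G$ and $\psi_*\lambda$ as unknowns. Impose
\begin{align}
\sum_{\nu=1}^3\big((\phi_\nu^+)_*G-(\phi_\nu^-)_*G\big)&=\lambda+y_3\mu+y_4\kappa,\label{s1}\\
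\psi_*\lambda-(y_2-1)u&=1,\label{s2}\\
\mu+\theta-(y_1-1)u'-(y_2-1)u''&=\eps .\label{s3}
\end{align}

\emph{Lower bound.} Consider a solution of degree at most $N$. Each matrix $X^{(n)}=(G_{\code{n,i},\code{n,j}})_{i,j}$ is positive semidefinite by Lemma~\ref{le:gram}, and only finitely many are nonzero. Write $E_h^{(n)}$ for the forms of the $n$th list. Up to a constant multiple of $y_4$, the left-hand side of \eqref{s1} is
\[
\sum_{n\geq4}\sum_hE^{(n)}_h(X^{(n)})\,y^{\code{n,h}} .
\]
For $h\geq2$ the monomial $y^{\code{n,h}}$ does not occur on the right-hand side, so $E_h^{(n)}(X^{(n)})=0$. Put $\lambda_n=E_0^{(n)}(X^{(n)})$ and $\mu_n=E_1^{(n)}(X^{(n)})$. Comparing the other coefficients gives
\[
\lambda=\sum_n\lambda_ny^{\code{n,0}},\qquad\mu=\sum_n\mu_ny^{\code{n,0}},\qquad\psi_*\lambda=\sum_n\lambda_ny_2^n .
\]
The degree bound forces $\lambda_n=0$ for $n>N$, and \eqref{s2} gives $\sum\lambda_n=1$. By Lemma~\ref{le:normal}(b), $\lambda_n\geq0$ and $\mu_n\geq e_n\lambda_n$. Evaluating \eqref{s3} at $y_1=y_2=1$ and using monotonicity, we obtain
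\[
\eps\geq\sum_n\mu_n\geq\sum_{n\leq N}e_n\lambda_n\geq e_N .
\]

\emph{Upper bound.} Let $\eps\geq e_N$. Take $X$ from Lemma~\ref{le:normal}(c) with $n=N$, and put
\[
G=\sum_{i,j}X_{ij}\,y^{\code{N,i}}y'^{\code{N,j}},\qquad\lambda=y^{\code{N,0}},\qquad\mu=e_N\lambda,\qquad\theta=\eps-e_N .
\]
Then $\|G\|\leq5$, $\deg G=O(\sqrt N)$, and \eqref{s1} holds with $|\kappa|\leq15$. The unknowns of Lemma~\ref{le:gram} and of the six machines $\phi_\nu^\pm$ can be chosen of degree $O(\sqrt N)$ and height at most $20$. Those of the machine $\psi$ have degree at most $N$ and height at most $1$. The division rule supplies $u,u',u''$. For large $N$, all degrees are at most $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The staircase of a pencil is nonincreasing because the cones $\cM(S)_{2d}$ are nested. For $d\geq d(1)$, writing the multipliers with Gram matrices turns
\[
\eps_d=\min\{\eps\in[0,1]:f_\eps\in\cM(S)_{2d}\}
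\]
into a rational SDP that can be printed in time $d^{O(1)}$. Choose a cube in $K(S)$ on which all constraints are strictly positive. On this cube every multiplier, and hence every square in it, is bounded independently of $d$. A polynomial of degree at most $d$ that is bounded by a constant on a fixed cube has coefficients of size $2^{O(d)}$, by expansion in Chebyshev polynomials. So the Gram matrices have entries of size $2^{O(d)}$, and $(\eps_d)$ is SDP-computable.

Conversely, apply Proposition~\ref{pr:univ} to $\tilde e_n:=e_{\lfloor n/2\rfloor+1}$, and then Proposition~\ref{pr:sep} with $C=20$. For large $d$, the relaxation of order $d$ is exact if $\eps\geq\tilde e_{2d-2}$, and only if $\eps\geq\tilde e_{2d-1}$. Both numbers equal $e_d$. Since $e_d\leq1$, we also have $d(1)<\infty$.
\end{proof}

\begin{corollary}\label{cor}
\leavevmode
\begin{itemize}
\item[(a)] Every nonincreasing sequence of rationals in $[0,1]$ that is computable in time $d^{O(1)}$ is, for large $d$, the staircase of a pencil \eqref{pop}. So is $(2^{-a_d})$, for every nondecreasing sequence of natural numbers $a_d$ whose binary expansions are computable in time $d^{O(1)}$.
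\item[(b)] For every rational $\gamma>0$, each of the following occurs for a pencil \eqref{pop} as $\eps\to0$:
\begin{gather*}
d(\eps)\sim(\log_2\log_2\eps^{-1})^\gamma,\qquad d(\eps)\sim(\log_2\eps^{-1})^\gamma,\\
d(\eps)\sim\eps^{-\gamma},\qquad d(\eps)=\Theta(2^{1/\eps}).
\end{gather*}
\item[(c)] The limits of staircases of pencils are exactly the infima of computable sequences of rationals in $[0,1]$. In particular, there is a pencil \eqref{pop} whose convergence is finite if and only if $\eps>\pi/4$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) The first kind of sequence is clearly SDP-computable. For the second we use Khachiyan's repeated squaring, see \cite{r97}. If $\beta_1,\dots,\beta_L$ are the bits of $a_d$, most significant first, then
\[
2^{-a_d}=\min\left\{z_L:\ z_0=1,\ \begin{pmatrix}2^{\beta_l}&z_{l-1}\\z_{l-1}&z_l\end{pmatrix}\succeq0\ \ (1\leq l\leq L)\right\},
\]
and the minimum is attained with all $z_l\in[0,1]$.

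(b) With $m_d=\lfloor d^{1/\gamma}\rfloor$, take for $e_d$ the numbers $2^{-2^{m_d}}$, $2^{-m_d}$, $1/m_d$ and $1/\lceil\log_2(d+1)\rceil$ respectively. For small $\eps$ one has $d(\eps)=\min\{d:e_d\leq\eps\}$.

(c) Given a computable sequence, let $e_d$ be the minimum of $1$ and of the terms produced within $d$ steps of computation, and apply (a). Conversely, Tarski's decision procedure computes a rational number in $[\eps_d,\eps_d+1/d]\cap[0,1]$ for each $d$. For the last assertion, note that rational thresholds decreasing to $\pi/4$ never reach it.
\end{proof}

\subsection{Slowest divergence}\label{sec:floor}

We return to general families, in which the constraints may depend on $\eps$, as they do in \cite{hlm}. A minimizer is \emph{nondegenerate} if it satisfies linear independence of the active gradients, strict complementarity and the second-order sufficient condition.

\begin{theorem}\label{th:floor}
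For every family, either $d(\eps)$ is bounded for small $\eps>0$, or there is $\gamma>0$ such that $d(\eps)\geq(\log\log\eps^{-1})^\gamma$ for all small $\eps>0$.

Conversely, for every $\gamma>0$ there is a family on a fixed box, with a unique and nondegenerate minimizer for each $\eps\in(0,1]$, such that $d(\eps)\to\infty$ as $\eps\to0$ and $d(\eps)\leq(\log\log\eps^{-1})^\gamma$ for all small $\eps>0$.
\end{theorem}

\begin{proof}
We use the following case of quantifier elimination \cite[Theorem~14.16]{bpr06}. Consider a formula with one free variable, two blocks of at most $p$ quantified variables, and integer polynomials of bounded degree and bit size at most $\tau$. It is equivalent over $\R$ to a Boolean combination of sign conditions on integer polynomials of bit size at most $\tau2^{p^{O(1)}}$.

On some interval $(0,\eps^*]$, the degrees in $x$ of the constraints do not depend on $\eps$. There, the relaxation of order $d$ is exact if and only if for every $v$ there are a point $x$ and square matrices $Z_j$ satisfying one of two conditions:
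\begin{itemize}
\item $x\in K(S_\eps)$ and $f_\eps(x)\leq v$;
\item the matrices $Z_jZ_j^T$ are the Gram matrices of a certificate $f_\eps-v\in\cM(S_\eps)_{2d}$.
\end{itemize}
This is a formula as above with $p,\tau=d^{O(1)}$. A nonzero root of a nonzero integer polynomial with coefficients bounded by $H$ has modulus at least $1/(1+H)$. Hence there is a constant $c$ such that, for each $d\geq2$, the truth value of the formula is constant on $(0,\exp(-\exp d^c)]\subset(0,\eps^*]$. If it is true there for some $d$, then $d(\eps)$ is bounded near zero. Otherwise, for small $\eps$ the order $\lfloor(\log\log\eps^{-1})^{1/c}\rfloor$ is not exact. This proves the first assertion with $\gamma=1/c$.

For the converse, fix an integer $p>1/\gamma$ and let $(A,b)$ realize $e_d=2^{-2^{d^p}}$ as in Corollary~\ref{cor}(a). Choose an integer $R$ with $R\geq b_1(\eps)$ on $[0,1]$, and consider
\begin{equation}\label{pop2}
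\begin{array}{rl}
\min_x & f_\eps=4\,b(\eps)^Tt+\eps\,(y^Ty+Rw^2)\\
\mathrm{s.t.} & 1-x_l^2\geq0,\quad(4-w^2)\,t_i\geq0,\quad A_j(y)^Tt+\eps\geq0\quad\text{for all }l,i,j.
\end{array}
\end{equation}
The feasible set is again the box, and for $\eps>0$ the origin is the only minimizer. The active constraints are the $(4-w^2)t_i$. Their gradients are independent and their multipliers are $b_i(\eps)>0$. The Lagrangian is $w^2b^Tt+\eps(y^Ty+Rw^2)$, whose Hessian at the origin is positive definite on the tangent space $t=0$. So the minimizer is nondegenerate.

Let $d$ be large and $\eps\geq e_d$. By Lemma~\ref{le:pop}, $A\sigma=b$ with $\sigma_j\in\Sigma[y]_{2d-2}$. Therefore
\[
f_\eps=(4-w^2)\,b^Tt+w^2\sum_j\sigma_j(A_j^Tt+\eps)+\eps\,y^Ty+\eps w^2\Big(R-b_1+\sum_j\sigma_j(A_{1j}-1)\Big).
\]
Each $A_{1j}-1$ is affine and nonnegative on $[-1,1]^r$. It is thus a nonnegative combination of $1$ and the polynomials $2(1\pm y_l)=(1\pm y_l)^2+(1-y_l^2)$. We have obtained a certificate of order $d+1$. For small $\eps$ this gives
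\[
d(\eps)\leq(\log_2\log_2\eps^{-1})^{1/p}+2\leq(\log\log\eps^{-1})^\gamma .
\]

Suppose finally that a fixed order is exact along a sequence $\eps\to0$. On a small cube inside the box, the constraints of \eqref{pop2} have a positive lower bound independent of $\eps$. So the multipliers are bounded, and a subsequence converges to a certificate for $\eps=0$. Since $4-w^2$ vanishes at $w=2$, the proof of Lemma~\ref{le:pop} turns it into an SOS solution of $A\sigma=b(0)$. Then \eqref{pop} converges finitely at $\eps=0$, which contradicts $e_d>0$. Hence $d(\eps)\to\infty$.
\end{proof}

\section{Discussion and further remarks}

The logarithmic growth found in \cite{hlm} is one of many possible behaviors, and all staircases of pencils already occur for a linear objective on a box. We close with some comments on the scope of the construction.

\paragraph{Parameter in a constraint}
In \cite{hlm} the objective is fixed and $\eps$ enters one constraint. Our staircases can be realized in this format as well. Choose a rational vector $\bar b$ with $\bar b\geq b(\eps)$ on $[0,1]$. Add to \eqref{pop} a variable $t_0$ and the constraints
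\[
1-t_0^2\geq0,\qquad(2-w)t_0\geq0,\qquad t_0+(\bar b-b(\eps))^Tt\geq0,
\]
and minimize $t_0+\bar b^Tt$. The proof of Lemma~\ref{le:pop} now gives the system $\sigma_0=1$, $A\sigma+(\bar b-b(\eps))\sigma_0=\bar b$, which is equivalent to the original one. The staircase is unchanged, although the objective and the feasible set are fixed and $\eps$ appears only in one redundant linear inequality.

\paragraph{Role of the description}
With the constraints $t_i\geq0$ in place of $(2-w)t_i\geq0$, the first relaxation of \eqref{pop} would be exact. The staircase comes entirely from the hyperplane $w=2$, which does not meet the feasible set. The argument is specific to quadratic modules, and we make no claim for the hierarchy based on all products of the constraints.

\paragraph{Strict positivity and nondegeneracy}
Superpolynomial orders do not conflict with the bounds of \cite{b26,h26}. The objective of \eqref{pop} vanishes on a whole face of the box for every $\eps$, so it is not strictly positive and its minimizers are degenerate. Theorem~\ref{th:floor} shows that the slowest rates persist for nondegenerate minimizers. It does not characterize the staircases of nondegenerate families.

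\paragraph{Dimension and coefficients}
The number of variables in Theorem~\ref{th:main} depends on the machine that describes the sequence, and we have not tried to minimize it. We do not know the smallest dimension in which sublogarithmic divergence occurs. The lower bound in Theorem~\ref{th:floor} uses the rationality of the data, and we do not know whether it holds for arbitrary real coefficients.

\end{document}
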